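# On the window length of terminal ingredients for data-driven MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Terminal ingredients in data-driven model predictive control (MPC) depend on the last $l$ inputs and outputs. We ask how large $l$ must be for the same ingredients to serve a whole family of linear plants. We consider zero terminal input and plants of order $n$ with bounded gain and poles in a fixed disc of radius less than one. Let $\Lambda$ be the frequency average of the largest all-pass group delay generated by the admissible poles. We construct a quadratic terminal cost with $l\le\Lambda+O(n^{1/3}\ln^{2/3}n)$. For observable single-output plants, we prove that every convex positive definite terminal cost and every compact convex terminal set requires $l\ge\Lambda-O(n^{1/3}\ln^{2/3}n)$. For sampled plants with real stable poles, a length logarithmic in the ratio of the extreme time constants suffices at any sampling rate. Finally, for compact families of observable, strictly proper and possibly unstable plants, a quadratic terminal cost with plant-dependent terminal inputs exists for some $l$ if and only if one linear time-invariant controller stabilizes them all.

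## 1. Introduction

Data-driven MPC predicts with measured trajectories in place of a model (Willems et al., 2005; Coulson et al., 2019). Stability can be enforced by terminal equality constraints (Berberich et al., 2021b), by a long horizon (Bongard et al., 2023), or by a terminal cost and a terminal set. Berberich et al. (2021a) define the latter on an extended state consisting of the last $l$ inputs and outputs, and compute them from a linear matrix inequality (LMI). For noisy data, their ingredients are valid for every plant consistent with the measurements. Yang et al. (2026) develop this robust design further and prove practical stability.

In this line of work, a window longer than the lag of the plant is an obstacle. The LMI of Berberich et al. (2021a) requires $pl=n$ for a plant of order $n$ with $p$ outputs, and later results deal with the non-minimal modes that appear otherwise (Li et al., 2024; Lee et al., 2025). Yet a longer window also carries information about the plant, which a terminal cost could use. This raises the question of *how long the window must be for one terminal cost to be valid for a given family of plants.*

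In this paper, we answer the question to leading order in $n$ for uniformly stable single-output families with zero terminal input. The answer is an explicit integral that depends only on the poles. The design also applies to multiple outputs. It needs only a set of admissible poles and a gain bound, so the terminal cost can be fixed before any data are collected. The lower bound covers polytopic sets and non-quadratic convex costs as well.

Lyapunov functions of several consecutive samples or derivatives are well established (Willems and Trentelman, 1998; Ebihara et al., 2005; Ahmadi and Parrilo, 2008). Van Waarde et al. (2022) use them for noisy input-output data, with a window equal to the model lag. Converse theorems obtain a sufficient length by waiting for all trajectories to decay (Geiselhart et al., 2014). At the other extreme, the circle criterion decides whether two companion matrices share a quadratic Lyapunov function, which corresponds to $l=n$ (Shorten and Narendra, 2003). We are not aware of earlier matching bounds on the shortest window for a general family.

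Section 2 defines the problem. Section 3 contains the main result, its proof, and consequences for real poles and for unstable plants. Section 4 revisits the four-tank example, and Section 5 concludes.

#### Notation

We write $y_{[a,b]}$ for the stacked vector of $y_a,\dots,y_b$, $\sigma$ for the shift $(\sigma y)_k=y_{k+1}$, and $\|x\|_P^2=x^\top Px$. The mean of a function on the unit circle is $\langle f\rangle=\frac1{2\pi}\int_0^{2\pi}f\,d\omega$. The Hardy space of the disc is $H^2$, its orthogonal complement in $L^2$ is $H^2_-$, and $\Pi_-$ is the orthogonal projection onto $H^2_-$. A strict contraction is a linear map of norm less than one. Constants in $O(\cdot)$ depend only on the number $\rho$ in Assumption 3.

## 2. Preliminaries

We recall the MPC scheme (Section 2.1), define common terminal ingredients (Section 2.2), and state the problem (Section 2.3).

### 2.1 MPC with an extended state

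Let $\mathcal F$ be a nonempty family of real systems

$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k \tag{1}$$

with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $y_k\in\mathbb R^p$. The extended state of length $l\ge1$ is $\xi_t=(u_{[t-l,t-1]},y_{[t-l,t-1]})$, and the setpoint is the origin. Given $Q,R,P\succ0$ and a closed set $\mathbb U\ni0$, the scheme computes

$$J_L^*(\xi_t)=\min\ \sum_{k=0}^{L-1}\big(\|\bar u_k\|_R^2+\|\bar y_k\|_Q^2\big)+\|\bar\xi_L\|_P^2 \tag{2}$$

over all trajectories $\{\bar u_k,\bar y_k\}_{k=-l}^{L-1}$ of the plant with $\bar\xi_0=\xi_t$ and $\bar u_0,\dots,\bar u_{L-1}\in\mathbb U$. It then applies $\bar u_0$.

Suppose the plant is controllable and noise-free data are available whose input is persistently exciting of order $L+l+n$. Then the trajectories in (2) are parametrized by Hankel matrices of the data (Willems et al., 2005). This is the scheme of Berberich et al. (2021a) without output and terminal constraints.

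### 2.2 Common terminal ingredients

**Definition 1.** Consider all trajectories $\{u_k,y_k\}_{k=0}^{l}$ with $u_l=0$ of all plants in $\mathcal F$. A matrix $P\succ0$ is a *common terminal cost of length $l$* if these trajectories satisfy

$$\|\xi_{l+1}\|_P^2\le\|\xi_l\|_P^2-\|y_l\|_Q^2. \tag{3}$$

A compact convex set $\Xi_f$ with $0\in\operatorname{int}\Xi_f$ is a *common terminal set of length $l$* if, along these trajectories, $\xi_l\in\Xi_f$ implies $\xi_{l+1}\in\Xi_f$.

Zero terminal input is the classical choice for stable plants (Rawlings and Muske, 1993), and it is used in the example of Berberich et al. (2021a). Their Assumption 5 also concerns extended states that the plant cannot produce. Definition 1 concerns only trajectories, which is enough for stability.

**Proposition 2.** *Let $P$ be a common terminal cost. For every plant in $\mathcal F$ and every $L\ge1$, Problem (2) is feasible from every window of that plant, and the closed loop is globally exponentially stable.*

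**Proof.** By (3), a trajectory with zero window and zero future input has zero future output. Hence the window and the future input determine the future output. The input $\bar u=0$ is feasible and gives $J_L^*(\xi)\le\|\xi\|_P^2$.

Shifting the optimal input and appending zero gives $J_L^*(\xi_{t+1})\le J_L^*(\xi_t)-\|u_t\|_R^2-\|y_t\|_Q^2$. Let $\mu$ be the smallest eigenvalue of $Q$ and $R$. Summing over $l$ steps yields

$$J_L^*(\xi_{t+l})+\mu\|\xi_{t+l}\|^2\le J_L^*(\xi_t).$$

Together with the upper bound, this shows that $J_L^*(\xi_t)$ and $\|\xi_{t+l}\|^2$ decay geometrically. For $t<l$ we have $\|\xi_t\|^2\le\|\xi_0\|^2+J_L^*(\xi_0)/\mu$. $\square$

### 2.3 Problem setting

Let $l_{\rm cost}$ and $l_{\rm set}$ be the smallest lengths for which a common terminal cost and a common terminal set exist. The sublevel sets of any finite, convex, positive definite function that does not increase from $\xi_l$ to $\xi_{l+1}$ are common terminal sets. Hence $l_{\rm set}\le l_{\rm cost}$, and a lower bound on $l_{\rm set}$ applies to all such convex costs. Our goal is to determine both numbers under the following assumption.

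**Assumption 3.** There are $\rho\in(0,1)$ and $\gamma>0$ such that every plant in $\mathcal F$ has all eigenvalues of $A$ in $|z|\le\rho$ and $\mathcal H_\infty$-norm at most $\gamma$.

Let $\mathcal A$ be the set of characteristic polynomials of the plants in $\mathcal F$. For $a\in\mathcal A$ with roots $\lambda_1,\dots,\lambda_n$, let $\mathcal K_a$ be the $n$-dimensional space of real sequences with $a(\sigma)y=0$, and define

$$\tau_a(\omega)=\sum_{i=1}^n\frac{1-|\lambda_i|^2}{|e^{\mathrm i\omega}-\lambda_i|^2}=n+2\operatorname{Re}\sum_{i=1}^n\sum_{k\ge1}\lambda_i^ke^{-\mathrm ik\omega}. \tag{4}$$

This is the group delay of the all-pass filter with poles $\lambda_i$. It is positive and has mean $n$. For a linear map $T$ with spectrum in the open unit disc, we define $\tau_T$ in the same way from its eigenvalues. The key quantity is

$$\Lambda=\Big\langle\sup_{a\in\mathcal A}\tau_a\Big\rangle,\qquad n\le\Lambda\le n\,\frac{1+\rho}{1-\rho}.$$

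## 3. The shortest window

We state the main result in Section 3.1 and prove its two halves in Sections 3.2 and 3.3. Sections 3.4 and 3.5 treat real poles and unstable plants.

### 3.1 Main result

**Theorem 4.** *Let Assumption 3 hold and let $n\ge2$. There is a constant $c_\rho$, depending only on $\rho$, such that:*

*i) $l_{\rm cost}\le\Lambda+c_\rho\, n^{1/3}(\ln n)^{2/3}$.*

*ii) If $p=1$ and all plants in $\mathcal F$ are observable, then $l_{\rm set}\ge\Lambda-c_\rho\, n^{1/3}(\ln n)^{2/3}$.*

For a single plant we have $\Lambda=n$, which is the lag in the observable single-output case. For a family, the window must accommodate at each frequency the plant with the longest delay there. The term $\Lambda$ cannot be explained by a lack of information. Two free responses of order $n$ that agree on $2n$ samples agree forever, whereas $\Lambda/n$ can be arbitrarily large. The additional samples are needed for convexity.

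**Remark 5.** In the noisy setting of Berberich et al. (2021a, Remark 11), the consistent input-output models form a compact set if the regressor matrix has full row rank. If they are all stable, then Assumption 3 holds and Theorem 4 i) provides a common terminal cost. They need not share a quadratic Lyapunov function at the original length, as the LMI with zero terminal gain requires.

Both proofs use the number $r=\rho^{1/(2n)}$, which satisfies

$$1-r^2\ge\frac{1-\rho}{n},\qquad \ln\frac1r=O(1/n). \tag{5}$$

### 3.2 Design of the terminal cost

We first remove the inputs from the problem. Call a positive definite quadratic form $W$ on $\mathbb R^l$ *contractive* on a set of scalar sequences if there is $\beta<1$ such that $W(y_{[1,l]})\le\beta W(y_{[0,l-1]})$ for all of them.

**Lemma 6.** *Let Assumption 3 hold, and let $W$ be contractive on all scalar components of all free responses of the plants in $\mathcal F$. Then there are $c_1,c_2>0$, depending only on $W,\beta,\gamma,Q$, such that*

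$$\|\xi_l\|_P^2=c_1\sum_{i=1}^pW\big(y^i_{[0,l-1]}\big)+c_2\sum_{k=0}^{l-1}(k+1)\|u_k\|^2$$

*defines a common terminal cost, where $y^i$ is the $i$-th output.*

**Proof.** Let $w$ and $w^+$ be the values of $\sum_iW$ on the windows $[0,l-1]$ and $[1,l]$, and put $s=\|u_{[0,l-1]}\|^2$. The output is a free response plus a forced response whose norm on $[0,l]$ is at most $\gamma\sqrt s$. The triangle inequality gives

$$\sqrt{w^+}\le\sqrt{\beta w}+2\gamma\sqrt{\lambda_{\max}(W)\,s}.$$

Hence $w^+\le\beta'w+c_3s$ for $\beta'=(1+\beta)/2$ and some $c_3>0$. Since $W$ is positive definite, also $\|y_l\|_Q^2\le c_4w^+$ for some $c_4>0$. As $u_l=0$, the weighted sum of inputs decreases by exactly $s$. Therefore

$$\|\xi_{l+1}\|_P^2-\|\xi_l\|_P^2+\|y_l\|_Q^2\le(c_1+c_4)(\beta'w+c_3s)-c_1w-c_2s.$$

The right-hand side vanishes for $c_1=c_4\beta'/(1-\beta')$ and $c_2=(c_1+c_4)c_3$. $\square$

By the Cayley–Hamilton theorem, each component of a free response lies in some $\mathcal K_a$. Theorem 4 i) thus follows from the next result. We use an inverse Toeplitz matrix whose symbol is fitted to the envelope of the group delays. Step 3 borrows from prediction theory the description of a finite window as an intersection of a past and a future (cf. Inoue and Kasahara, 2006).

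**Proposition 7.** *Under Assumption 3 with $n\ge2$, there is a form of length $l\le\Lambda+O(n^{1/3}(\ln n)^{2/3})$ that is contractive on $\bigcup_{a\in\mathcal A}\mathcal K_a$.*

**Proof.** *Step 1: The envelope.* For $a\in\mathcal A$, put $\mu_i=\lambda_i/r$ and

$$\theta_a(z)=\prod_{i=1}^n\frac{z-\mu_i}{1-\bar\mu_iz}.$$

Let $0<\eta\le\min\{1,\frac14\ln\frac1\rho\}$. Then $|\mu_i|\le\sqrt\rho<e^{-\eta}$, and expanding the logarithms gives

$$-\frac1\eta\ln|\theta_a(e^{-\eta+\mathrm i\omega})|=n+2\operatorname{Re}\sum_i\sum_{k\ge1}\lambda_i^ke^{-\mathrm ik\omega}\,r^{-k}\frac{\sinh k\eta}{k\eta}. \tag{6}$$

We have

$$0\le r^{-k}\frac{\sinh k\eta}{k\eta}-1\le\Big(k\ln\frac1r+k^2\eta^2\Big)\rho^{-k/2}.$$

By (4) and (5), the expression (6) therefore differs from $\tau_a(\omega)$ by $O(1+n\eta^2)$, uniformly in $a$ and $\omega$.

Define $E(\omega)=\sup_a\big(-\ln|\theta_a(e^{-\eta+\mathrm i\omega})|\big)$. This function is even and Lipschitz, so $E=E_0+2\sum_{k\ge1}E_k\cos k\omega$ with $\sum|E_k|<\infty$. Moreover,

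$$E_0/\eta\le\Lambda+O(1+n\eta^2). \tag{7}$$

*Step 2: The symbol.* Set

$$\delta^2=\frac{1-\rho}{4n},\qquad l=\Big\lceil\frac{E_0+\ln(1/(\eta\delta))}{\eta}\Big\rceil,$$

$$F(z)=\exp\sum_{k\ge1}\frac{E_k}{\sinh k\eta}\,z^k,\qquad\Psi(z)=z^l\frac{F(z)}{F(1/z)}.$$

The functions $F^{\pm1}$ are analytic in $|z|<e^\eta$ and continuous up to the boundary. On the unit circle, $\Psi=z^lF/\bar F$ has modulus one. On the circle $|z|=e^{-\eta}$,

$$\ln|\Psi(e^{-\eta+\mathrm i\omega})|=-l\eta+E_0-E(\omega),$$

so $|\Psi/\theta_a|\le e^{E_0-l\eta}\le\eta\delta$ there, for every $a$. By Cauchy's estimate, the Laurent coefficient of $\Psi/\theta_a$ at $z^{-k}$ has modulus at most $\eta\delta e^{-k\eta}$. These bounds sum to at most $\delta$ over $k\ge1$. Hence, for all $h\in H^2$,

$$\|\Pi_-(\bar\theta_a\Psi h)\|\le\delta\|h\|,\qquad\|\Pi_-(\Psi h)\|\le\delta\|h\|. \tag{8}$$

The second bound is the first one applied to $\theta_ah$.

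*Step 3: One subspace approximates all plants.* Let $\mathcal M=\operatorname{span}\{F,zF,\dots,z^{l-1}F\}$. Multiplication by $F^{\pm1}$ preserves $H^2$, and multiplication by $\bar F^{\pm1}$ preserves $H^2_-$. Thus $\mathcal M=H^2\cap\Psi H^2_-$. Its orthogonal complement in $L^2$ is the closure of the set of functions $\psi=h_-+\Psi h$ with $h_-\in H^2_-$ and $h\in H^2$.

By (8), such a function satisfies $\|\psi\|^2\ge\|(I-\Pi_-)\Psi h\|^2\ge(1-\delta^2)\|h\|^2$. Now let $g\in H^2\ominus\theta_aH^2$. Then $\bar\theta_ag\in H^2_-$, and (8) gives

$$|(g,\psi)|=|(\bar\theta_ag,\bar\theta_a\Psi h)|\le\delta\|g\|\|h\|.$$

Hence $\operatorname{dist}(g,\mathcal M)^2\le\frac{\delta^2}{1-\delta^2}\|g\|^2\le2\delta^2\|g\|^2$. The orthogonal projection onto $\mathcal M$ therefore satisfies

$$\|\Pi_{\mathcal M}g\|^2\ge(1-2\delta^2)\|g\|^2. \tag{9}$$

*Step 4: The form.* Let $G\succ0$ be the Gram matrix of $F,\dots,z^{l-1}F$. It is the real $l\times l$ Toeplitz matrix with symbol $|F|^2$. Define

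$$W(y_{[0,l-1]})=v^\top G^{-1}v,\qquad v=(r^{-k}y_k)_{k=0}^{l-1}.$$

For $y\in\mathcal K_a$, the function $f_y=\sum_kr^{-k}y_kz^k$ is a polynomial of degree less than $n$ divided by $\prod_i(1-\mu_iz)$. Since $a$ is real, $f_y\in H^2\ominus\theta_aH^2$.

Let $g_y$ be the image of $f_y$ under the adjoint of multiplication by $1/F$ on $H^2$. This adjoint preserves $H^2\ominus\theta_aH^2$ and commutes with the backward shift. Since $f_{\sigma y}$ is $r$ times the backward shift of $f_y$, we get $\|g_{\sigma y}\|\le r\|g_y\|$. Also, $(g_y,z^kF)=(f_y,z^k)=r^{-k}y_k$, so $W(y_{[0,l-1]})=\|\Pi_{\mathcal M}g_y\|^2$. With (9),

$$W(y_{[1,l]})\le\|g_{\sigma y}\|^2\le r^2\|g_y\|^2\le\frac{r^2}{1-2\delta^2}\,W(y_{[0,l-1]}).$$

The last factor is less than one by (5).

Finally, take $\eta=\min\{1,\frac14\ln\frac1\rho\}\,(\ln n/n)^{1/3}$. Then (7) gives $l\le\Lambda+O(1+n\eta^2+\eta^{-1}\ln n)$, which is the claimed bound. $\square$

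### 3.3 Lower bound for convex ingredients

A short window forces many linear relations between the responses of different plants. We will see that the space of these relations is invariant under the shift up to rank one, and we will bound its dimension through its group delay. The following lemma controls the effect of rank-one changes. The positivity argument in part i) is the one behind the necessity of the circle criterion.

**Lemma 8.** *Let $h$ be a trigonometric polynomial of degree less than $J$ with $0\le h\le1$ and $\langle h\rangle=1/J$. Let $T,T'$ be linear maps on a finite-dimensional real space that agree on a hyperplane $\mathcal H$. Suppose that, for a Euclidean norm $\|\cdot\|$, the map $T$ is a strict contraction and vanishes on $\mathcal H^\perp$.*

*i) If $T'$ is a strict contraction for the same norm, then $|\langle h(\tau_T-\tau_{T'})\rangle|\le\pi$.*

*ii) Suppose instead that $T'$ has both properties of $T$ with respect to a second Euclidean norm, where $\|x\|_*^2\le\|x\|^2\le\Gamma\|x\|_*^2$. Then $|\langle h(\tau_T-\tau_{T'})\rangle|\le4+2\ln(J(1+\Gamma))$.*

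**Proof.** Use orthonormal coordinates for $\|\cdot\|$. Let $v$ be a unit normal of $\mathcal H$ and let $u=T'v$, so that $T'=T+uv^\top$. The function

$$q(z)=\frac{\det(I-zT')}{\det(I-zT)}=1-zv^\top(I-zT)^{-1}u$$

has no zeros or poles in the closed unit disc. We have $\ln q=\sum_{k\ge1}b_kz^k$ with $kb_k=\operatorname{tr}T^k-\operatorname{tr}T'^k$. By (4), $\tau_T-\tau_{T'}=2\sum_kkb_k\cos k\omega$. Hence

$$\langle h(\tau_T-\tau_{T'})\rangle=-2\langle h'\arg q\rangle=2\langle h^\sharp\ln|q|\rangle, \tag{10}$$

where $h^\sharp$ is obtained by multiplying the $k$-th Fourier coefficient of $h$ by $|k|$.

i) We have $1/q=v^\top(I-zT')^{-1}v$. With $x=(I-zT')^{-1}v$ and $|z|\le1$, the real part of this expression is $\operatorname{Re}\,x^*(I-zT')x>0$. Thus $|\arg q|<\pi/2$. Bernstein's inequality in $L^1$ (Zygmund, 1959, Ch. X) gives $\langle|h'|\rangle\le J\langle|h|\rangle=1$, and (10) yields the claim.

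ii) Since $Tv=0$, we have $\|Tx\|^2\le\|x\|^2-(v^\top x)^2$ for all $x$. Summing along $x=T^ku$ gives

$$\langle|q|^2\rangle=1+\sum_{k\ge0}(v^\top T^ku)^2\le1+\|u\|^2\le1+\Gamma,$$

because $\|T'v\|^2\le\Gamma\|v\|_*^2\le\Gamma$. Now exchange the roles of $T$ and $T'$. If $v_*$ is the unit normal for the second norm, then $\|Tv_*\|_*^2\le\|v_*\|^2\le\Gamma$. Hence also $\langle|q|^{-2}\rangle\le1+\Gamma$.

Let $\Phi$ be the Fejér kernel with coefficients $1-|k|/J$. Then $h^\sharp=J(h-\Phi*h)$, so $|h^\sharp|\le J$ and $\langle|h^\sharp|\rangle\le2$. For $t\ge0$ we have $|\ln|q||\le t+e^{-2t}(|q|^2+|q|^{-2})$. Therefore

$$|\langle h^\sharp\ln|q|\rangle|\le2t+2J(1+\Gamma)e^{-2t}.$$

Take $2t=\ln(J(1+\Gamma))$ and use (10). $\square$

**Proposition 9.** *Let Assumption 3 hold with $n\ge2$. Suppose a norm $\nu$ on $\mathbb R^l$ satisfies $\nu(y_{[1,l]})\le\nu(y_{[0,l-1]})$ for all $y\in\mathcal K_a$ and all $a\in\mathcal A$. Then $l\ge\Lambda-O(n^{1/3}(\ln n)^{2/3})$.*

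**Proof.** We may assume $l\le\Lambda$, so that $l=O(n)$.

*Step 1: Euclidean norms.* By the theorem of John (1948), there is a Euclidean norm with $|v|_E\le\nu(v)\le\sqrt l\,|v|_E$. On each $\mathcal K_a$, define

$$\|y\|^2=\sum_{k\ge0}r^{2k}\,|y_{[k,k+l-1]}|_E^2.$$

Since $\nu$ does not increase along $y$,

$$|y_{[0,l-1]}|_E^2\le\|y\|^2\le\frac{l}{1-r^2}\,|y_{[0,l-1]}|_E^2. \tag{11}$$

The identity $\|r\sigma y\|^2=\|y\|^2-|y_{[0,l-1]}|_E^2$ now shows that $r\sigma$ is a strict contraction on $\mathcal K_a$.

*Step 2: One plant per frequency.* Fix an integer $2\le J\le n$. Let $\kappa$ be the Fejér–Korovkin kernel, that is, $|\sum_{k=1}^J\sin(\frac{k\pi}{J+1})e^{\mathrm ik\omega}|^2$ normalized to mean one. It is even and nonnegative, has degree $J-1$, and its first Fourier coefficient is $\kappa_1=\cos\frac\pi{J+1}$. Since $1-\cos k\omega\le k^2(1-\cos\omega)$, we have $0\le1-\kappa_k\le\pi^2k^2/(2J^2)$ for all $k$.

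Put $\omega_j=\omega_0+2\pi j/J$ and $h_j(\omega)=\kappa(\omega-\omega_j)/J$ for $j=1,\dots,J$. Then $\sum_jh_j=1$, and each $h_j$ satisfies the hypotheses of Lemma 8.

By averaging, we can choose $\omega_0$ such that $\frac1J\sum_j\sup_a\tau_a(\omega_j)\ge\Lambda$. Choose $a_j\in\mathcal A$ attaining the $j$-th supremum up to $1$. Let $\tau_j$ be the group delay of the map $r\sigma$ on $\mathcal K_{a_j}$. The number $J\langle h_j\tau_j\rangle$ is the series (4) for $\tau_{a_j}(\omega_j)$, with the $k$-th term multiplied by $r^k\kappa_k$. Hence

$$\sum_{j=1}^J\langle h_j\tau_j\rangle\ge\Lambda-O(1+n/J^2). \tag{12}$$

*Step 3: The space of relations.* Let $S$ act as $r\sigma$ on each component of $x=(y^1,\dots,y^J)\in\bigoplus_j\mathcal K_{a_j}$. Define

$$\mathcal N=\Big\{x:\sum_jy^j_{[0,l-1]}=0\Big\},\qquad\mathcal H=\Big\{x:\sum_jy^j_{[0,l]}=0\Big\}.$$

Then $\dim\mathcal N\ge Jn-l$, the subspace $\mathcal H$ has codimension at most one in $\mathcal N$, and $S\mathcal H\subseteq\mathcal N$.

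Set $\|x\|_0^2=\sum_i\|y^i\|^2$ and $\|x\|_j^2=\sum_{i\ne j}\|y^i\|^2$ for $j\ge1$. On $\mathcal N$, the window of $y^j$ is minus the sum of the other windows. Thus (11) gives

$$\|x\|_j^2\le\|x\|_0^2\le\Gamma\|x\|_j^2\quad\text{on }\mathcal N,\qquad\Gamma=\frac{lJ}{1-r^2}=O(n^3).$$

For $j=0,\dots,J$, let $\Pi_j:\mathcal N\to\mathcal H$ be the projection that is orthogonal for $\|\cdot\|_j$, and put $T_j=S\Pi_j$. Each $T_j$ maps $\mathcal N$ to itself, is a strict contraction for $\|\cdot\|_j$, and equals $S$ on $\mathcal H$.

*Step 4: Comparison of group delays.* We claim that, for $j=1,\dots,J$,

$$\langle h_j\tau_{T_0}\rangle\le\sum_{i\ne j}\langle h_j\tau_i\rangle+O(\ln n). \tag{13}$$

Deleting the $j$-th component embeds $(\mathcal N,\|\cdot\|_j)$ isometrically in $\bigoplus_{i\ne j}\mathcal K_{a_i}$. On this larger space, $S$ acts as a strict contraction $S^{(j)}$ with group delay $\sum_{i\ne j}\tau_i$.

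If $\mathcal H=\mathcal N$, then $T_0$ is a restriction of $S^{(j)}$ to an invariant subspace. Its eigenvalues are among those of $S^{(j)}$, counted with multiplicity. Since every term in the first sum in (4) is positive, (13) follows.

Otherwise, let $v\in\mathcal N$ be a unit normal of $\mathcal H$ for $\|\cdot\|_j$, and consider $\hat T=S^{(j)}(I-vv^\top)$ on the larger space. This map leaves $\mathcal N$ invariant and restricts to $T_j$, so $\tau_{T_j}\le\tau_{\hat T}$ pointwise. Apply Lemma 8 ii) to $T_0,T_j$ and Lemma 8 i) to $\hat T,S^{(j)}$. We obtain

$$\langle h_j\tau_{T_0}\rangle\le\langle h_j\tau_{T_j}\rangle+O(\ln n)\le\langle h_j\tau_{\hat T}\rangle+O(\ln n)\le\langle h_j\tau_{S^{(j)}}\rangle+O(\ln n),$$

which is (13).

*Step 5: Counting dimensions.* Sum (13) over $j$ and use $\sum_jh_j=1$, $\langle\tau_{T_0}\rangle=\dim\mathcal N$ and $\langle\tau_i\rangle=n$. This gives

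$$Jn-l\le\dim\mathcal N\le Jn-\sum_j\langle h_j\tau_j\rangle+O(J\ln n).$$

By (12), $l\ge\Lambda-O(n/J^2+J\ln n)$. Take $J=\lceil(n/\ln n)^{1/3}\rceil$. $\square$

**Proof of Theorem 4 ii).** For an observable single-output plant, every sequence in $\mathcal K_a$ is a free response. Let $\Xi_f$ be a common terminal set. Then $\{v\in\mathbb R^l:(0,v)\in\Xi_f\cap(-\Xi_f)\}$ is the unit ball of a norm and is invariant along free responses. By homogeneity, this norm satisfies the hypothesis of Proposition 9. $\square$

**Remark 10.** If $\mathbb U$ is bounded and no terminal constraint is used, other terminal inputs cannot improve on the lower bound for quadratic costs. Suppose that, after every free response, some $u_l\in\mathbb U$ gives $\|\xi_{l+1}\|_P\le\|\xi_l\|_P$. Scaling the response to infinity shows that $u_l=0$ does so too. In the setting of Theorem 4 ii), Proposition 9 then applies to $\nu(v)=\|(0,v)\|_P$.

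### 3.4 Plants with real poles

If the poles may lie anywhere in $|z|\le\rho$ and $n$ is even, placing them at $\rho e^{\pm\mathrm i\omega}$ shows that $\Lambda\ge\frac n2\frac{1+\rho}{1-\rho}$. The ratio $\Lambda/n$ then grows in proportion to the slowest time constant. For real poles, the growth is only logarithmic. To obtain this for fixed $n$ as well, we use a change of variable familiar from rational orthonormal bases (Heuberger et al., 2005).

**Lemma 11.** *Let $\varphi(z)=\prod_{i=1}^M\frac{z-s_i}{1-s_iz}$ with $s_i\in(-1,1)$, and let $b(z)=\prod_i(1-s_iz)$. For every positive definite form $W$ of length $l$, there is a positive definite form $W_\varphi$ of length $Ml$ such that*

$$W_\varphi(y_{[0,Ml-1]})-W_\varphi(y_{[1,Ml]})=W(\zeta_{[0,l-1]})-W(\zeta_{[1,l]}), \tag{14}$$

*where $\zeta_k=((b^l\varphi^k)(\sigma)y)_0$. If $y$ is a free response with stable poles $\lambda_1,\dots,\lambda_n$, then $\zeta$ extends to a free response with poles $\varphi(\lambda_1),\dots,\varphi(\lambda_n)$.*

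**Proof.** Identify a form $\sum W_{jk}y_jy_k$ with the polynomial $W(z,w)=\sum W_{jk}z^jw^k$. Taking the difference between consecutive windows corresponds to multiplication by $1-zw$. The functions

$$e_i(z)=\frac{\sqrt{1-s_i^2}}{1-s_iz}\prod_{k<i}\frac{z-s_k}{1-s_kz}$$

satisfy the telescoping identity $(1-zw)\sum_ie_i(z)e_i(w)=1-\varphi(z)\varphi(w)$. Hence (14) holds for

$$W_\varphi(z,w)=b(z)^lb(w)^l\sum_{i=1}^Me_i(z)e_i(w)\,W(\varphi(z),\varphi(w)).$$

The functions $e_i\varphi^k$ are orthonormal in $H^2$. Therefore the $Ml$ polynomials $b^le_i\varphi^k$ with $k<l$ form a basis of the polynomials of degree less than $Ml$, and $W_\varphi$ is positive definite. Finally, $y_k=CA^kx$ gives $\zeta_k=C\varphi(A)^kb(A)^lx$. $\square$

**Theorem 12.** *Let Assumption 3 hold, and let all poles lie in an interval $[x_1,x_2]\subset(-1,1)$. Put*

$$d=\ln\frac{(1+x_2)(1-x_1)}{(1-x_2)(1+x_1)}.$$

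*i) We have $\Lambda\le n(1+d/\pi)$, with equality if $\mathcal A$ contains $(z-x)^n$ for every $x\in[x_1,x_2]$.*

*ii) For every $n\ge1$, we have $l_{\rm cost}\le e\,n\,(d+2)$.*

**Proof.** Use the coordinate $t(x)=\ln\frac{1-x}{1+x}$, in which the interval has length $d$.

i) For $\omega\in(0,\pi)$, substitute $\tan(\omega/2)=e^\chi$. Then

$$\frac{1-x^2}{|e^{\mathrm i\omega}-x|^2}\,d\omega=\operatorname{sech}(\chi-t(x))\,d\chi.$$

The maximum of the right-hand density over $x\in[x_1,x_2]$ equals one on an interval of length $d$, and its two tails have total integral $\pi$. By symmetry in $\omega$, the maximal Poisson kernel has mean $(d+\pi)/\pi$. Each $\tau_a$ is at most $n$ times this maximum, and the polynomials $(z-x)^n$ attain it.

ii) Let $M=\lfloor d/2\rfloor+1$. Choose $\alpha<1$ so close to one that $[x_1/\alpha,x_2/\alpha]$ lies in $(-1,1)$ and has length at most $2M$ in the coordinate $t$. Divide it into $M$ equal parts in this coordinate, and let the $s_i$ be their midpoints. Since $|\frac{x-s}{1-sx}|=\tanh\frac{|t(x)-t(s)|}2$, we have $|\varphi|\le\tanh\frac12$ on this interval.

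Let $\zeta$ be a free response of order $n$ with real poles $\mu_i$ of modulus at most $\tanh\frac12$. The associated group delay satisfies $\tau\le en$. Write

$$f=\sum_k\zeta_kz^k=\frac{q(z)}{\prod_i(1-\mu_iz)},\qquad\tilde f=\frac{z^{n-1}q(1/z)}{\prod_i(1-\mu_iz)},\qquad\deg q<n.$$

On the unit circle, $|\tilde f|=|f|$, and $\arg f+\arg\tilde f$ has derivative $\tau-1$ away from the zeros of $f$. Moreover, $\langle|f|^2(\arg f)'\rangle=\sum_kk\zeta_k^2$. The same expression for $\tilde f\in H^2$ is nonnegative. Consequently,

$$\sum_kk\zeta_k^2\le(en-1)\sum_k\zeta_k^2. \tag{15}$$

Take $l=\lfloor2en\rfloor$ and $W=\sum_{k<l}(k+1)(l-k)\zeta_k^2$. By (15),

$$W(\zeta_{[0,l-1]})-W(\zeta_{[1,l]})=\sum_{k=0}^l(l-2k)\zeta_k^2\ge\sum_{k\ge0}(l-2k)\zeta_k^2\ge0.$$

By Lemma 11, $W_\varphi$ does not increase along free responses of order $n$ with poles in $[x_1/\alpha,x_2/\alpha]$. Applying it to $(\alpha^{-k}y_k)_k$ gives a form that is contractive for the original interval, with $\beta=\alpha^2$. Its length is $Ml\le en(d+2)$, and Lemma 6 completes the proof. $\square$

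Consider all observable single-output plants of order $n$ with gain at most $\gamma$ and poles in a fixed interval. Theorems 4 and 12 give

$$\lim_{n\to\infty}\frac{l_{\rm cost}}n=\lim_{n\to\infty}\frac{l_{\rm set}}n=1+\frac d\pi.$$

Suppose the poles are $e^{-t_s/T}$, with sampling time $t_s$ and time constants $T\in[T_{\min},T_{\max}]$. Then

$$d=\ln\frac{\tanh(t_s/2T_{\min})}{\tanh(t_s/2T_{\max})}\le\ln\frac{T_{\max}}{T_{\min}}.$$

By Theorem 12 ii), the required number of samples stays bounded as $t_s\to0$, although the settling time in samples diverges.

### 3.5 Unstable plants

We now drop Assumption 3. Since the terminal input is never applied, it may depend on the plant. For strictly proper plants, a quadratic terminal cost on the extended state nevertheless contains a single controller for the whole family.

**Proposition 13.** *Let $\mathcal F$ be a compact set of observable realizations with $D=0$. The following are equivalent.*

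*i) There are $l$ and $P\succ0$ such that, for every plant, every $x_0$ and every $u_{[0,l-1]}$, some $u_l\in\mathbb R^m$ gives*

$$\|\xi_{l+1}\|_P^2\le\|\xi_l\|_P^2-\|u_l\|_R^2-\|y_l\|_Q^2.$$

*ii) For some window length, one controller $u_t=K\xi_t+K_0y_t$ exponentially stabilizes every plant in $\mathcal F$.*

**Proof.** Assume i). Since $D=0$, the output $y_l$ does not depend on $u_l$. The minimizer of $\|\xi_{l+1}\|_P^2+\|u_l\|_R^2$ over $u_l$ is therefore a linear function of $(\xi_l,y_l)$ determined by $P$ and $R$ alone. Under this feedback, the inequality in i) holds at all times $t\ge l$. Thus $u$ and $y$ are square summable, and observability gives $x_t\to0$. The closed loop is linear, so ii) follows.

Assume ii) with length $l_0$. Apply $u_t=K\xi_t+K_0y_t+v_t$, and regard each closed loop as a plant with input $v_t$ and output $(\xi_t,u_t,y_t)$. By compactness, these plants satisfy Assumption 3. Theorem 4 i), with output weight $\operatorname{diag}(I,R,Q)$, gives a common terminal cost $P'$ of some length $l_1$. The extended state of the closed loop is the image of the original extended state of length $l_0+l_1$ under an injective linear map $V$ that does not depend on the plant. Then i) holds for $P=V^\top P'V$, with the terminal input given by $v=0$. $\square$

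Existence of a common quadratic terminal cost is thus the classical problem of simultaneous stabilization (Blondel, 1994; see Zeng et al., 2026, for the role of controller memory).

Consider the standard pair $x_{t+1}=2x_t\pm u_t$, $y_t=x_t$. In state space, $(Q+4R)x^2$ is a terminal cost for both plants. A controller as in ii) has the form $c(\sigma)u=k(\sigma)y$ with $c$ monic and $\deg k\le\deg c$. The monic closed-loop polynomials $(z-2)c(z)\mp k(z)$ take the values $\mp k(2)$ at $z=2$, so one of them has a root in $[2,\infty)$. Hence no common quadratic terminal cost exists on an input-output window of any length.

## 4. Numerical example

Berberich et al. (2021a) consider a linearized four-tank system with $l=2$. Its matrices are given by Berberich et al. (2021b). The free dynamics split into two observable second-order blocks, one per output, with poles $0.921,\,0.924$ and $0.918,\,0.937$. We let all four poles range independently over $[0.78,0.97]$, which covers time constants from about $4$ to $33$ samples. We show that $l_{\rm cost}=3$.

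Let $s=0.92$ and $\varphi(z)=\frac{z-s}{1-sz}$. This function maps the pole interval onto approximately $[-0.496,0.465]$.

*Three samples suffice.* A second-order free response with poles $\mu_1,\mu_2$ satisfies

$$\zeta_3=(\mu_1^2+\mu_1\mu_2+\mu_2^2)\,\zeta_1-\mu_1\mu_2(\mu_1+\mu_2)\,\zeta_0.$$

For $|\mu_i|<\frac12$ and $\zeta\ne0$, this gives $|\zeta_3|<\frac34|\zeta_1|+\frac14|\zeta_0|$, and hence $4\zeta_3^2<\zeta_0^2+3\zeta_1^2$. Thus $\zeta_0^2+4\zeta_1^2+4\zeta_2^2$ decreases strictly. Up to a positive factor, Lemma 11 transforms this form into

$$(y_0-2sy_1+s^2y_2)^2+4\big(sy_0-(1+s^2)y_1+sy_2\big)^2+4(s^2y_0-2sy_1+y_2)^2.$$

The map $y_{[0,3]}\mapsto\zeta_{[0,3]}$ is invertible, so the decrease remains strict. By compactness, the form is contractive, and Lemma 6 gives a common terminal cost. By Proposition 2, this one cost ensures global exponential stability under the input constraints, for every plant in the family and every horizon.

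*Two samples do not suffice.* A common terminal cost of length two restricts to a positive definite form that does not increase along free responses of the first output. Lemma 11, applied with $\varphi^{-1}$, turns it into such a form $W$ for the double poles $0.46$ and $-0.46$. With $g=2\cdot0.46+0.46^2>1$, these two systems map the windows $(-1,1)$ and $(1,1)$ to $(1,g)$ and $(1,-g)$, respectively. Adding the two inequalities gives $W_{00}+g^2W_{11}\le W_{00}+W_{11}$, which contradicts $W_{11}>0$. Length one is excluded because the lag is two.

With zero terminal input, no design of a quadratic cost at the length $l=n/p=2$ can therefore cover this family, whereas one additional sample does.

## 5. Conclusion

For uniformly stable families with zero terminal input, a longer extended state can replace knowledge of the plant in the design of terminal ingredients. In the observable single-output case, the shortest window equals the mean of the group delay envelope up to $O(n^{1/3}\ln^{2/3}n)$, for quadratic and general convex ingredients alike. For compact families of observable, strictly proper plants that may be unstable, quadratic terminal costs reach exactly as far as simultaneous stabilization. We did not optimize the conditioning of $P$ or the closed-loop performance, and the closed-loop guarantee assumes exact predictions. The sharp length for general multi-output families remains open.
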